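# Limits of Boosting in the Presence of Attribute Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A boosting algorithm turns a learner of modest accuracy into one of high accuracy. Kalai and Servedio showed that when labels are flipped at random, efficient black-box boosting can approach the noise rate and, if one-way functions exist, can go no further. We study what happens when each of the $n$ *attributes* is flipped with a known probability $\nu$. Following their definition, we require the given learner to handle every noise rate in time polynomial in $1/(1-2\nu)$.

For $\nu=O(\log n/n)$ we give an efficient black-box booster that reaches arbitrary accuracy, even if the labels are noisy too. For $\nu\ge n^{-1+\Omega(1)}$ we show unconditionally that no black-box booster using polynomially many examples and calls can lower any constant error to a smaller constant.

Without the black-box restriction there is a threshold at error $1/4$. A class of two concepts can be learnable to error arbitrarily near $1/4$, with randomized hypotheses, while every smaller constant error needs superpolynomially many examples once $\nu=\omega(\log n/n)$. In contrast, for classes of bounded size and constant $\nu$, any constant error below $1/4$ can be reduced to $\epsilon$ using $n^{O(\log(1/\epsilon))}$ examples and unlimited computation. This bound is tight.

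## 1 Introduction

Schapire [16] proved that in the Probably Approximately Correct (PAC) model, an efficient learner which does slightly better than guessing on every distribution can be converted into one with arbitrarily small error. He also asked whether this can be done with noisy data.

Kalai and Servedio [12] studied the question for random classification noise at rate $\eta$. They showed that a noise-tolerant weak learner can be boosted to error $\eta+\tau$ for any $\tau>0$. They also showed that no efficient black-box booster reaches $\eta-\tau$, assuming one-way functions.

In their model only the label is corrupted. In this paper we ask how far their results extend to the other standard kind of random noise, *uniform attribute noise* [18, 9]. Here each of the $n$ bits of a training instance is flipped independently with probability $\nu$, and the hypothesis is judged on clean instances. The new difficulty is that the booster cannot evaluate its weak hypotheses on the instances that produced its labels.

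### 1.1 Our Results

We carry over the definition of noise tolerance from [12]: a learner must work for every $\nu<\frac12$ in time polynomial in $\frac1{1-2\nu}$. Our positive results depend on this requirement. Noise rates are known throughout. None of our lower bounds uses a complexity assumption.

We first show that such a weak learner can be efficiently boosted to arbitrary accuracy when $\nu=O(\log n/n)$, even with simultaneous classification noise (Theorem 4). In particular, the barrier of [12] disappears for weak learners that tolerate attribute noise.

We next show that at higher rates black-box boosting achieves essentially nothing (Theorem 5). Fix $0<\epsilon_0<\frac12$ and $\tau,\kappa>0$, and let $\nu\ge n^{\kappa-1}$. A black-box booster that turns error $\epsilon_0$ into expected error below $\epsilon_0-\tau$ needs $2^{n^{\Omega(1)}}$ examples or calls, however much computation it is allowed.

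Finally we drop the black-box restriction, and find a threshold at $\frac14$.

- For each $K\ge2$ there is a class of $K$ concepts that is learnable, with randomized hypotheses, to error arbitrarily near $\frac12-\frac1{2K}$. Any smaller constant error requires $(1-2\nu)^{-\Omega(n)}$ examples (Theorem 8). So the rate $O(\log n/n)$ in Theorem 4 is optimal.
- If a class $C$ is learnable to some constant error below $\frac14$, then $(\frac n{1-2\nu})^{O(\log(|C|/\epsilon))}$ examples suffice for error $\epsilon$ (Theorem 9). This is a bound on sample size only.
- For every $\epsilon_0>0$ there is a class of two concepts that is learnable to error $\epsilon_0$, but needs $n^{\Omega(\log(1/\epsilon))}$ examples for small errors $\epsilon\ge1/n$ when $\nu\ge n^{\kappa-1}$ (Theorem 12). Thus no constant accuracy implies strong learnability.

A familiar class also separates weak from strong learning. Threshold functions with 0/1 weights are weakly learnable under attribute noise, but have no noise-tolerant learner with constant error below $\frac14$ (Corollary 11).

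### 1.2 Our approach

When $\nu$ is very close to $\frac12$, polynomially many examples reveal only the constant-degree moments of the labeled distribution. A noise-tolerant learner must therefore be able to work from these moments alone. At low noise rates a booster can estimate the moments of any reweighting it needs and manufacture examples to match them.

At higher rates, long parities of the instance are invisible. Table 1 shows where the constant $\frac14$ comes from. The sets $X_0,X_1,X_2$ are defined by long parities, so the two rows produce nearly identical noisy examples. A learner can classify $X_0$ and $X_2$ correctly, but it has to guess on $X_1$.

| | $X_0$ | $X_1$ | $X_2$ |
|---|---|---|---|
| first target | label 0, mass $\frac12$ | label 1, mass $\frac12$ | label 1, mass 0 |
| second target | label 0, mass 0 | label 0, mass $\frac12$ | label 1, mass $\frac12$ |

*Table 1: Every hypothesis has error at least $\frac14$ in one of the two rows.*

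Conversely, suppose a learner has expected error $c$. By duality, any two concepts are separated by a low-degree polynomial. This polynomial points the wrong way by at most $c$, and wherever the concepts disagree it points the right way by at least $\frac12-c$ for one of them. Raising it to an odd power improves the ratio of these two quantities exactly when $c<\frac14$.

### 1.3 Related Work

Shackelford and Volper [18] and Goldman and Sloan [9] gave algorithms for particular classes under attribute noise. Bshouty, Jackson and Tamon [4] proved lower bounds under the uniform distribution, using the decay of long parities. Decatur and Gennaro [6] showed how to answer statistical queries that depend on few attributes. Our Lemma 3 is a converse to their result. Our booster combines that lemma with their inversion of the noise and with Aslam and Decatur's idea of boosting through statistical queries [1].

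Boosters are known for other models, including malicious noise [17] and Massart noise [7]. We know of none for attribute noise.

The closest earlier separation is due to Birkendorf, Dichterman, Jackson, Klasner and Simon [3]. They showed that weak learning does not imply strong learning in the restricted focus of attention model [2], where the learner sees only $k$ attributes of each example. Our lower bounds concern learners that see noisy copies of all the attributes, and they apply from every constant starting accuracy.

The plan of Section 4 comes from [12]: the weak learner knows the target, memorizes frequent instances, and reveals the target only on inputs that are hard to produce. The moment matching in Section 6.2 resembles the lower bounds for population recovery in [5, 15].

## 2 PAC Learning Preliminaries

A concept class $C$ consists of Boolean functions on $\{0,1\}^n$, where $n\ge2$. The oracle $EX(f,\mathcal D,\nu)$ draws $x$ from $\mathcal D$, flips each bit of $x$ independently with probability $\nu<\frac12$, and returns the result with the label $f(x)$. We write $\rho=1-2\nu$.

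A hypothesis is a function $h:\{0,1\}^n\to[0,1]$, read as the probability of predicting 1. Its *error* is $E_{x\sim\mathcal D}|h(x)-f(x)|$. It is *Boolean* if it takes only the values 0 and 1.

**Definition 1** *A noise-tolerant $\epsilon_0$-learner for $C$ receives $n,\delta,\nu$ and access to $EX(f,\mathcal D,\nu)$. For every $f\in C$, every $\mathcal D$ and every $\nu<\frac12$, it outputs with probability at least $1-\delta$ a hypothesis of error at most $\epsilon_0$. Both the learner and its hypothesis run in time $\mathrm{poly}(n,1/\delta,1/\rho)$. It is $\gamma$-weak if $\epsilon_0=\frac12-\gamma$.*

A *black-box* booster may run the learner with any parameters on any sequence of examples. It receives a description of the resulting hypothesis, but does not see the learner's code.

We regard a labeled example $(x,y)$ as a string of $n+1$ bits. For $T\subseteq[n+1]$ let $\chi_T$ be the $\pm1$-valued parity of the bits in $T$, and let $\deg T=|T\cap[n]|$. The *moments* of $(f,\mathcal D)$ are the numbers $M_T=E_{\mathcal D}[\chi_T(x,f(x))]$.

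A polynomial $\sum_Tc_T\chi_T$ has *degree* $\max\{\deg T:c_T\neq0\}$ and *weight* $\sum_T|c_T|$. Under multiplication, degrees at most add and weights at most multiply.

The mean of $\chi_T$ on a noisy example is $\rho^{\deg T}M_T$, so Hoeffding's inequality gives:

**Fact 1** *With probability $1-\delta$, all moments of degree at most $d$ can be estimated to within $\xi$ from $O(\rho^{-2d}\xi^{-2}(d\log n+\log\frac1\delta))$ noisy examples.*

For sparse instances we use another basis. Let $\mathcal B_\nu$ be the distribution of the noisy version of $0^n$, where $\nu>0$. Put $e_i(z)=(z_i-\nu)/\sqrt{\nu(1-\nu)}$. The products $e_T=\prod_{i\in T}e_i$ are orthonormal under $\mathcal B_\nu$. Checking one coordinate at a time gives:

**Fact 2** *The noisy version of $x$ has density $\prod_{i:x_i=1}(1+\theta e_i)$ with respect to $\mathcal B_\nu$, where $\theta=\rho/\sqrt{\nu(1-\nu)}$. Moreover $\theta^2\le1/\nu$.*

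## 3 Boosting at low noise rates

### 3.1 Noise-tolerant learners need only moments

**Lemma 3** *Let $A$ be a noise-tolerant $\epsilon_0$-learner for $C$, and let $\delta>0$ be a constant. There are a constant $d$ and a polynomial time algorithm $A'$, making at most one call to $A$, with the following property. For any $f\in C$ and any $\mathcal D$, if $A'$ is given the moments of degree at most $d$ to within $n^{-d}$, then with probability at least $1-\delta$ it outputs a hypothesis of error at most $\epsilon_0$.*

**Proof:** We run $A$ with confidence parameter $\delta/3$, at the noise rate for which $\rho=n^{-2}$. It then needs at most $m=\mathrm{poly}(n)$ examples. Relative to the uniform distribution on $\{0,1\}^{n+1}$, a noisy example has density
$$G=\sum_T\rho^{\deg T}M_T\chi_T,\qquad 0\le G\le2(1+\rho)^n\le4.$$
Form $\widehat G$ by keeping the terms of degree at most $d$, substituting the given estimates, and clipping to $[0,4]$. At every point,
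$$|\widehat G-G|\le4n^{-d}+2\sum_{j>d}(n\rho)^j\le6n^{-d}.$$

Algorithm $A'$ draws $\lceil12m/\delta\rceil$ uniform strings and accepts each string $z$ with probability $\widehat G(z)/4$. It gives the first $m$ accepted strings to $A$. If there are too few, it outputs the constant 0.

With $G$ in place of $\widehat G$, each string would be accepted with probability $\frac14$, and the accepted strings would be independent noisy examples. By Markov's inequality there would be too few with probability at most $\delta/3$.

The two processes can be coupled to differ with probability at most $\lceil12m/\delta\rceil\cdot\frac32n^{-d}$. This is at most $\delta/3$ for a large enough constant $d$. ■

### 3.2 The boosting algorithm

In this subsection each label is also flipped, independently, with a known probability $\eta<\frac12$.

**Theorem 4** *There is a black-box booster which, given a noise-tolerant $\gamma$-weak learner and its time bound, outputs with probability $1-\delta$ a hypothesis of error at most $\epsilon$. It runs in time $\mathrm{poly}(n,\frac1\gamma,\frac1\epsilon,\frac1\delta,\frac1{1-2\eta},\rho^{-n})$. In particular it is efficient for $\nu=O(\log n/n)$.*

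Take $A'$ and $d$ from Lemma 3, with failure probability $\frac12$. For a hypothesis $F$, let $\mathcal D_F$ be the distribution proportional to $|f(x)-F(x)|\,\mathcal D(x)$. We use a clipped update of the kind found in [8].

**The Boosting Algorithm:**

1. Set $F\equiv\frac12$.
2. Estimate the error of $F$ to within $\epsilon/4$. If the estimate is at most $3\epsilon/4$, output $F$.
3. Estimate the moments of $(f,\mathcal D_F)$ of degree at most $d$ to within $n^{-d}$, and run $A'$ to obtain $h$.
4. Estimate the error of $h$ under $\mathcal D_F$ to within $\gamma/4$. If the estimate exceeds $\frac12-\frac{3\gamma}4$, return to Step 3.
5. Replace $F$ by $F+\frac{\gamma\epsilon}2(2h-1)$, clipped to $[0,1]$, and return to Step 2.

**Proof of Theorem 4:** We first show how to estimate $E_{\mathcal D}[\phi(x,f(x))]$ for any efficiently computable $\phi$ with $|\phi|\le1$. Take a noisy example and flip its bits a second time, with the same probabilities. If the second round flips $j$ bits and produces $z$, return
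$$\frac{(-1)^j\phi(z)}{\rho^n(1-2\eta)}.$$
For one attribute, the signed probability of ending at the original value is $(1-\nu)^2-\nu^2=\rho$. The signed probability of ending at the other value is 0. The label behaves in the same way, so the estimator is unbiased.

After Step 2 we have $E|f-F|>\epsilon/2$. Each quantity in Steps 3 and 4 is a ratio of two expectations of the above form, with this denominator. So all the estimates can be made in the stated time, with high probability.

Suppose they are accurate. Each pass through Step 4 succeeds with probability at least $\frac12$, and an accepted $h$ has error at most $\frac12-\frac\gamma2$ under $\mathcal D_F$. Hence
$$E_{\mathcal D}[(f-F)(2h-1)]\ge\gamma\,E_{\mathcal D}|f-F|\ge\gamma\epsilon/2.$$
Clipping only moves $F$ towards $f$, so Step 5 lowers $E[(f-F)^2]$ by at least $(\gamma\epsilon/2)^2$. This quantity starts at $\frac14$, so there are at most $(\gamma\epsilon)^{-2}$ updates.

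Allowing $O(\log\frac1{\gamma\epsilon\delta})$ attempts per update and taking a union bound completes the proof. ■

Rounding $F$ gives a Boolean hypothesis with at most twice the error.

## 4 Black-box boosting at higher noise rates is hard

**Theorem 5** *Fix $0<\epsilon_0<\frac12$, $\tau>0$ and $0<\kappa<1$. There is a $\beta>0$ such that for all large $n$ there is a distribution over triples $(f,\mathcal D,A)$ with the following properties.*

1. *$A$ is a noise-tolerant $\epsilon_0$-learner for $\{f\}$ with Boolean hypotheses. One polynomial time bound serves for all the triples.*
2. *Let $n^{\kappa-1}\le\nu<\frac12$. Any booster that draws at most $2^{n^\beta}$ examples from $EX(f,\mathcal D,\nu)$, and makes at most $2^{n^\beta}$ black-box calls to $A$, outputs a hypothesis of expected error at least $\epsilon_0-\tau$.*

The idea is that $A$ normally outputs a hypothesis whose mistakes all lie in a secret halfspace. Using moments, it bounds the mass of this halfspace, and it reveals $f$ only if the bound is unusually large.

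A booster could make the bound large by concentrating on a few lucky instances. To prevent this, $A$ first finds the heavy positive instances and memorizes them. The remaining mass is spread over nearly orthogonal vectors, so it is very unlikely to line up with the secret direction.

**Constants.** We may assume that $\epsilon_0$ is rational. Let $Z$ be a standard Gaussian. Choose a rational $t$ such that $\alpha=\Pr[Z\ge t]$ and $\epsilon_*=\alpha/(1+\alpha)$ satisfy $\epsilon_0-\tau/2<\epsilon_*<\epsilon_0$. Note that $(1-\epsilon_*)\alpha=\epsilon_*$.

Fix a rational $0<\zeta\le(\epsilon_0-\epsilon_*)/3$. By Appendix A there is a polynomial $q$ with rational coefficients such that $q\ge\mathbf 1_{[t,\infty)}$ on $\mathbf R$ and $E[q(Z)]<\alpha+\zeta$. In this section $d\ge1$ is a bound on its degree.

**Instances.** Let $k$ be the largest power of two not exceeding $n^{\kappa/13}$. Put $r=k^4$, $N=r^2$ and $s=\lfloor n/N\rfloor$. For large $n$,
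$$\frac r{\nu s}\le\frac{2k^{12}}{n^\kappa}\le1.\tag1$$
Let $U\subseteq\{0,1\}^N$ consist of the graphs of the polynomials of degree less than $k$ over $\mathbf F_r$, viewed as subsets of $\mathbf F_r^2$. Then $|U|\ge2^k$, each member has $r$ elements, and two distinct members share fewer than $k$ elements.

Give each $v\in\mathbf F_r^2$ its own block of $s$ attributes. Let $u_v(x)$ be the sum of that block, so $u(x)$ is linear in $x$. We say that $x$ *encodes* $u\in U$ if $u(x)=u$ and $x$ is zero outside the blocks.

**The target.** For $z\in\{\pm1\}^N$ put $\psi_z(u)=\langle z,u\rangle/\sqrt r$. Choose a uniform $a\in\{\pm1\}^N$ and two uniform affine functions $g,g':\mathbf F_2^N\to\mathbf F_2$, all independently. Set $f(x)=1$ exactly when $x$ encodes some $u\in U$ satisfying
$$g(u)=1\qquad\text{or}\qquad\big(g'(u)=1\text{ and }\psi_a(u)\ge t\big).$$

The learner has $a,g,g'$ built in. Below, $y$ is the label, $u$ stands for $u(x)$, and $\widehat E$ is the estimate of a polynomial's expectation obtained from the estimated moments.

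**Algorithm $A$:**

1. Estimate all moments of degree at most $2d+1$ to within $n^{-b}$, for a large constant $b$.
2. If $\widehat E[y]\ge1-\epsilon_0+1/k$, output the constant 1.
3. Let $V=\{v:\widehat E[yu_v]\ge2/k\}$. If $|V|\le rk$, let $H$ be the set of members of $U$ contained in $V$. Otherwise let $H=\emptyset$.
4. Put $\omega(u)=1-\sum_{u'\in H}(\langle u,u'\rangle/r)^{d+1}$. Compute
$$R(z)=\widehat E\big[y\,\omega(u)\,q(\psi_z(u))\big]$$
as a multilinear polynomial of degree at most $d$ in $z\in\{\pm1\}^N$.
5. If $\mathrm{Var}_z[R]\le k^{-2/3}$ and $R(a)\ge E_z[R]+\zeta$, where $z$ is uniform, output $f$.
6. Otherwise output the hypothesis $h_H$ which is 1 exactly on the encodings of those $u\in U$ with $g(u)=1$ or $u\in H$.

**Claim 6** *For large $n$, $A$ is a noise-tolerant $\epsilon_0$-learner for $\{f\}$.*

**Proof:** Step 1 is efficient by Fact 1. For Step 3 we use the algorithm of Guruswami and Sudan [10]. Given $m$ points of $\mathbf F_r^2$, it lists in polynomial time all polynomials of degree less than $k$ passing through more than $\sqrt{km}$ of them. Here $\sqrt{k|V|}\le k^3<r$. The mean and variance in Step 5 can be read from the coefficients of $R$.

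Now fix any distribution on instances, and assume that Step 1 succeeds. Let $\mu(u)$ be the probability of drawing a positive instance that encodes $u$, and let $p=\sum_u\mu(u)$. We take $b$ large enough that $\widehat E[y]$ and all the $\widehat E[yu_v]$ are accurate to within $1/k$.

An output in Step 2 then has error at most $\epsilon_0$. Otherwise $p\le1-\epsilon_0+2/k\le1-\epsilon_*$.

Every $v\in V$ has $E[yu_v]\ge1/k$, and $\sum_vE[yu_v]\le r$. Hence $|V|\le rk$. For $u'\in H$,
$$\frac1k\le\frac1r\sum_{v\in u'}E[yu_v]\le\mu(u')+\frac kr.$$
So $\mu(u')\ge\frac1{2k}$. It follows that $|H|\le2k$ and that $h_H$ has no false positives. Conversely, any $u$ with $\mu(u)\ge3/k$ belongs to $H$.

Define
$$R^*(z)=\sum_{u\in U\setminus H}\mu(u)\,q(\psi_z(u)).$$
Every false negative of $h_H$ encodes some $u\notin H$ with $\psi_a(u)\ge t$. Since $q\ge\mathbf 1_{[t,\infty)}$, the error of $h_H$ is at most $R^*(a)$.

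On $U$, the function $\omega$ is within $2k\cdot k^{-3(d+1)}$ of the indicator of $U\setminus H$, and $|q(\psi_z(u))|=O(k^{2d})$. The polynomial inside $\widehat E$ in Step 4 has degree at most $2d+1$ and weight $\mathrm{poly}(n)$. So for large $b$ and $n$,
$$|R(z)-R^*(z)|\le1/k\quad\text{for all }z.\tag2$$

As a function of $z$, the quantity $q(\psi_z(u))$ depends symmetrically on the $r$ coordinates in $u$. Let $c_j$ be its Fourier coefficient on a set of $j$ of these coordinates. The moments of $\psi_z(u)$ converge to those of $Z$. Therefore $c_0\le\alpha+\zeta$ for large $n$, and $\sum_j\binom rjc_j^2=O(1)$.

For $u\ne u'$, the covariance of the two corresponding functions is
$$\sum_{j\ge1}\binom{|u\cap u'|}jc_j^2\le\frac kr\sum_{j\ge1}\binom rjc_j^2=O(k^{-3}).$$
Also $\sum_{u\notin H}\mu(u)^2\le3/k$. Thus $\mathrm{Var}[R^*]=O(1/k)$, and by (2) the variance test in Step 5 is passed.

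Consequently $A$ outputs $h_H$ only if $R(a)<E_z[R]+\zeta$. In that case
$$R^*(a)\le E_z[R^*]+\zeta+\frac2k\le(1-\epsilon_*)(\alpha+\zeta)+\zeta+\frac2k\le\epsilon_0.\qquad■$$

### 4.1 Proof of Theorem 5

We now choose the hard distribution. For $u\in U$ let
$$w_1(u)=4\cdot\mathbf 1[g(u)=0,\ g'(u)=1,\ \psi_a(u)\ge t]+2\cdot\mathbf 1[g(u)=1,\ \psi_a(u)<t],$$
$$w_0(u)=4\cdot\mathbf 1[g(u)=0,\ g'(u)=0].$$
The function $w_y$ is supported on points with label $y$. For each fixed $a$, the values $w_y(u)$, $u\in U$, are pairwise independent over the choice of $g,g'$. They have mean 1 and variance at most 3.

Let $\mathcal D^\circ$ give each $u$ the mass $\big((1-\epsilon_*)w_1(u)+\epsilon_*w_0(u)\big)/|U|$, spread uniformly over its encodings. Let $\mathcal D$ be $\mathcal D^\circ$ normalized, or any distribution if $\mathcal D^\circ=0$.

We compare the noisy examples with a distribution $\mathcal P$ that does not depend on $a,g,g'$. Under $\mathcal P$, the instance is the noisy version of a uniform encoding of a uniform $u\in U$. The label is independent of it and equals 0 with probability $\epsilon_*$.

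**Lemma 7** *In expectation over $a,g,g'$, both $\|\mathcal D-\mathcal D^\circ\|_1$ and the total variation distance between $EX(f,\mathcal D,\nu)$ and $\mathcal P$ are at most $3/\sqrt{|U|}$.*

**Proof:** By Fact 2, the noisy version of a uniform encoding of $u$ has density
$$P_u=\prod_{v\in u}\Big(1+\frac\theta s\sum_{i\in\text{block }v}e_i\Big)$$
with respect to $\mathcal B_\nu$. By (1), $\|P_u\|_2^2=(1+\theta^2/s)^r\le e$. Pairwise independence gives, for each label $y$,
$$E\,\Big\|\frac1{|U|}\sum_u(w_y(u)-1)P_u\Big\|_2^2\le\frac{3e}{|U|}.$$
Let $\Delta$ be the $L_1$ distance between $\mathcal P$ and the labeled noisy version of $\mathcal D^\circ$. The last bound implies $E[\Delta]\le3/\sqrt{|U|}$.

The total mass of $\mathcal D^\circ$ is within $\Delta$ of 1, so $\|\mathcal D-\mathcal D^\circ\|_1\le\Delta$. The $L_1$ distance between $EX(f,\mathcal D,\nu)$ and $\mathcal P$ is therefore at most $2\Delta$. (Lemma 7) ■

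Let $Q=2^{n^\beta}$. Consider an ideal experiment in which the booster's examples come from $\mathcal P$ and Step 5 of $A$ is omitted. In this experiment the booster's view, together with $g$, is independent of $(a,g')$. So is each polynomial $R$, whatever examples the booster supplies to $A$.

We use the following tail bound [14, Theorem 9.23]. If $P$ has degree at most $d$ on $\{\pm1\}^N$ and $\lambda\ge(2e)^{d/2}$, then
$$\Pr\big[|P|>\lambda\|P\|_2\big]\le\exp\Big(-\frac d{2e}\lambda^{2/d}\Big).$$
Apply it to $R-E_z[R]$ with $\lambda=\zeta k^{1/3}/2$. In any one call, the two conditions of Step 5 hold together with probability at most $\exp(-\Omega(k^{2/(3d)}))$.

By Lemma 7, the real and ideal experiments can thus be coupled to differ with probability at most
$$Q\Big(3\cdot2^{-k/2}+\exp\big(-\Omega(k^{2/(3d)})\big)\Big).$$
This is $o(1)$ if $\beta$ is small enough.

It remains to bound the error in the ideal experiment. Let $h(u)$ be the average of the output hypothesis over the encodings of $u$. Condition on $g$ and $h$, and count only the points with $g(u)=0$. Since $\Pr_a[\psi_a(u)\ge t]=\alpha+o(1)$, the expected error with respect to $\mathcal D^\circ$ is at least
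$$\frac2{|U|}\sum_{u:\,g(u)=0}\Big((1-\epsilon_*)\,\alpha\,(1-h(u))+\epsilon_*h(u)\Big)-o(1).$$
Each summand equals $\epsilon_*$, and the expected number of summands is $|U|/2$. By Lemma 7, passing to $\mathcal D$ costs $o(1)$.

The expected error in the real experiment is therefore at least $\epsilon_*-o(1)\ge\epsilon_0-\tau$. (Theorem 5) ■

## 5 Classes that no algorithm can boost

The learner of Section 4 knows more than it tells. We now give classes for which the learner is already essentially optimal, so that reading its code cannot help.

**Theorem 8** *Fix $K\ge2$, let $b=\lceil\log_2(K+1)\rceil$, and let $n\ge b$. There is a class of $K$ concepts with the following properties.*

1. *For every $\tau>0$ it has a noise-tolerant $(\frac12-\frac1{2K}+\tau)$-learner, whose hypotheses are randomized.*
2. *Every algorithm that draws $m$ examples at noise rate $\nu$ has, for some target and distribution, expected error at least $\frac12-\frac1{2K}-mb\rho^{\lfloor n/b\rfloor}$.*

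**Proof:** Take $b$ disjoint blocks of $\ell=\lfloor n/b\rfloor$ attributes. Let $X_i$ be the set of instances whose block parities spell $i$ in binary. For $1\le j\le K$, let $f_j$ be the indicator of $\bigcup_{i\ge j}X_i$.

The learner looks only at labels, and finds $\hat p\in(0,1)$ within $\tau$ of $\Pr[y=1]$. Put $r=(1-\hat p)/\hat p$ and $S=r+\dots+r^{K-1}$. On $X_i$ it outputs
$$a_i=\frac{1+r+\dots+r^{i-1}}{1+S},$$
with $a_0=0$, and with $a_i=1$ for $i\ge K$.

The $a_i$ are nondecreasing, and $a_j-ra_{j-1}=1/(1+S)$ for $1\le j\le K$. So the error against $f_j$ is at most
$$\tau+\hat p(1-a_j)+(1-\hat p)a_{j-1}=\tau+\frac S{1+r^K+2S}.$$
For $0<i<K$ we have $r^i+r^{K-i}\le1+r^K$. Hence $2S\le(K-1)(1+r^K)$, and the last fraction is at most $\frac{K-1}{2K}$.

For the lower bound, choose $j$ uniformly and let $\mathcal D_j$ be uniform on $X_{j-1}\cup X_j$. After noise, a uniform block of prescribed parity has density $1\pm\rho^\ell\chi$, where $\chi$ is the parity of the block. Each noisy example is therefore within total variation distance $b\rho^\ell$ of a uniform string of $n+1$ bits.

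On uniform strings, the output $h$ is independent of $j$. If $h_i$ is its average on $X_i$, its mean error is
$$\frac1K\sum_{j=1}^K\frac{1-h_j+h_{j-1}}2\ge\frac12-\frac1{2K}.\qquad■$$

Since $\rho^\ell\le e^{-2\nu\ell}$, polynomially many examples give no constant improvement when $\nu=\omega(\log n/n)$. The case $K=2$ is Table 1.

## 6 Boosting from error below 1/4

In this section we show that no class of bounded size can behave as in Theorem 8 at a positive error below $\frac14$.

**Theorem 9** *Suppose $C$ has a noise-tolerant $\epsilon_0$-learner for some constant $\epsilon_0<\frac14$. For every $\nu<\frac12$ and $0<\epsilon,\delta\le\frac12$, there is a procedure, not necessarily efficient, which uses $(n/\rho)^{O(\log(|C|/\epsilon))}\log\frac1\delta$ noisy examples. With probability $1-\delta$ it outputs a Boolean hypothesis of error at most $\epsilon$.*

Put $c=\frac12(\epsilon_0+\frac14)$, so that $\frac18\le c<\frac14$. The proof rests on the following lemma.

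**Lemma 10** *Under the hypothesis of Theorem 9 there is a constant $d$ with the following property. For all distinct $f,g\in C$ there is a polynomial $\Lambda$, of degree at most $d$ and weight at most $W=2n^d+1$, such that for every $x$,*
$$\Lambda(x,f(x))\ge-c,\qquad\Lambda(x,g(x))\le c.$$
*Moreover, $\Lambda(x,f(x))-\Lambda(x,g(x))\ge1-2c$ whenever $f(x)\ne g(x)$.*

**Proof:** Apply Lemma 3 with failure probability $c-\epsilon_0$, so that $A'$ has expected error at most $c$. For distributions $\mathcal D,\mathcal E$ define
$$O(\mathcal D,\mathcal E)=\sum_{x:\,f(x)\ne g(x)}\min\{\mathcal D(x),\mathcal E(x)\}.$$
The errors of any hypothesis against $(f,\mathcal D)$ and $(g,\mathcal E)$ sum to at least $O(\mathcal D,\mathcal E)$.

Let $\Delta$ be the largest difference between corresponding moments, of degree at most $d$, of these two pairs. If $\Delta\le n^{-d}$, a single input to $A'$ is valid for both, so $O(\mathcal D,\mathcal E)\le2c$. Since $O(\mathcal D,\mathcal E)\le1$ always, in every case we have $O(\mathcal D,\mathcal E)\le2c+n^d\Delta$.

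Let $\Lambda$ range over polynomials of degree at most $d$ and weight at most $n^d$. The last inequality says that
$$\min_{\mathcal D,\mathcal E}\ \max_\Lambda\ \Big(2c+E_{\mathcal D}[\Lambda(x,f(x))]-E_{\mathcal E}[\Lambda(x,g(x))]-O(\mathcal D,\mathcal E)\Big)\ge0.$$
The expression is continuous, affine in $\Lambda$, and convex in $(\mathcal D,\mathcal E)$. Both domains are compact and convex. By the minimax theorem, one $\Lambda$ makes it nonnegative for all $\mathcal D,\mathcal E$.

Taking point masses gives $\Lambda(x,f(x))-\Lambda(x',g(x'))\ge-2c$ for all $x,x'$. The bound improves to $1-2c$ when $x=x'$ and $f(x)\ne g(x)$.

Finally, add a constant to $\Lambda$ so that $\min_x\Lambda(x,f(x))=-c$. This raises the weight by at most $n^d+c$ and gives all three inequalities. ■

### 6.1 Proof of Theorem 9

Choose polynomials $\Lambda_{f,g}$ by Lemma 10, with $\Lambda_{g,f}=-\Lambda_{f,g}$. Let $k$ be the least odd positive integer with
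$$4|C|\Big(\frac c{1/2-c}\Big)^k\le\epsilon.$$
Since $c<\frac14$ is a constant, $k=O(\log(|C|/\epsilon))$.

Estimate all moments of degree at most $dk$ to within $(c/W)^k$. By Fact 1 this takes the stated number of examples. The resulting estimates $\widehat E[\Lambda_{f,g}^k]$ are all accurate to within $c^k$.

Call $f\in C$ a *candidate* if $\widehat E[\Lambda_{f,g}^k]\ge-2c^k$ for all $g\ne f$. A candidate $f$ is *refuted at $x$* if $\Lambda_{f,g}(x,f(x))\ge\frac12-c$ for some other candidate $g$.

If candidates $f$ and $g$ disagree at $x$, then
$$\Lambda_{f,g}(x,f(x))+\Lambda_{g,f}(x,g(x))\ge1-2c,$$
so one of them is refuted at $x$. Hence the unrefuted candidates all agree at $x$. Let $h(x)$ be their common value, or 0 if there are none.

Let $f$ be the target. Since $k$ is odd, $\Lambda_{f,g}(x,f(x))^k+c^k\ge0$ for all $x$ and $g$. In particular $f$ is a candidate.

For any other candidate $g$, antisymmetry gives $\widehat E[\Lambda_{f,g}^k]\le2c^k$, and so $E[\Lambda_{f,g}^k+c^k]\le4c^k$. By Markov's inequality,
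$$\Pr_{\mathcal D}\Big[\Lambda_{f,g}(x,f(x))\ge\tfrac12-c\Big]\le4\Big(\frac c{1/2-c}\Big)^k\le\frac\epsilon{|C|}.$$
So $f$ is refuted with probability at most $\epsilon$, and $h=f$ everywhere else. ■

Lemma 10 also gives a separation for a standard class.

**Corollary 11** *The class of functions $\mathbf 1[\sum_{i\in S}x_i\ge t]$, with $S\subseteq[n]$, has a noise-tolerant $\frac1{8n}$-weak learner. It has no noise-tolerant $\epsilon_0$-learner for any constant $\epsilon_0<\frac14$.*

**Proof:** Take $t$ to be an integer between 0 and $|S|+1$. The odd integer $\sum_{i\in S}(2x_i-1)+(|S|-2t+1)$ has sign $2f(x)-1$. Its coefficients have total absolute value at most $2n+1$. By the usual averaging argument [11], some literal or constant has error at most $\frac12-\frac1{4n+2}$. Estimating moments of degree at most one finds a hypothesis of error at most $\frac12-\frac1{8n}$.

Now suppose an $\epsilon_0$-learner exists. Write $|x|$ for the Hamming weight and put $t=\lfloor n/2\rfloor$. Apply Lemma 10 to $f=\mathbf 1[|x|\ge t]$ and $g=\mathbf 1[|x|>t]$. The average of $\Lambda(x,y)$ over $|x|=w$ is a polynomial $\lambda_y(w)$ of degree at most $d$ [13]. At integers in $[0,n]$ we have
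$$|\lambda_1(w)|\le c\ \ (w>t),\qquad|\lambda_0(w)|\le c\ \ (w<t),\qquad\lambda_1(t)-\lambda_0(t)\ge1-2c.$$
Interpolating at $d+1$ points spaced $\Omega(n)$ apart shows that each $\lambda_y$ has derivative $O(1/n)$ on $[0,n]$. Hence $1-2c\le2c+O(1/n)$, which is false for large $n$. ■

### 6.2 The dependence on $\epsilon$ is tight

**Theorem 12** *Fix $0<\epsilon_0<\frac12$ and $0<\kappa<1$. There are a constant $\epsilon_1>0$ and a class of two concepts with the following properties.*

1. *The class has a noise-tolerant $\epsilon_0$-learner that always outputs one of the two concepts.*
2. *Let $n$ be large, $n^{\kappa-1}\le\nu<\frac12$ and $\frac1n\le\epsilon\le\epsilon_1$. Any algorithm that reaches error $\epsilon$ with probability $\frac23$, for both targets and all distributions, needs $n^{\Omega(\log(1/\epsilon))}$ examples.*

**Proof:** Let $L=\lceil3/\epsilon_0\rceil$ and $B=\lfloor n^{\kappa/5}\rfloor$. The two concepts are
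$$g=\mathbf 1[\,|x|\le B\,],\qquad f=\mathbf 1[\,|x|\le B\text{ or }|x|=LB\,].$$

The learner estimates $\mu=E[y|x|]/(LB)$ with error less than $1/L$. It outputs $f$ if the estimate is at least $2/L$, and $g$ otherwise. If the target is $g$, then $\mu\le1/L$ and the output is correct. If the target is $f$ and the output is $g$, the error is at most $\mu<3/L\le\epsilon_0$.

For the lower bound, put $\epsilon_1=1/(55L)$. Let $j$ be the largest integer with $R:=(11L)^j\le\frac1{5\epsilon}$. Then $j=\Omega(\log\frac1\epsilon)$ and $1\le j\le B$.

By Lagrange interpolation, the value at $LB$ of a polynomial of degree at most $j$ is a fixed linear combination of its values at any $j+1$ nodes. We use two sets of nodes.

- The nodes $i\lfloor B/j\rfloor$, for $0\le i\le j$, give a signed measure $\pi$. Its total absolute mass is at most $(2Lj)^j2^j/j!\le R$.
- The nodes $LB+1,\dots,LB+j+1$ give a signed measure $\sigma$. Its total absolute mass is $2^{j+1}-1\le R$.

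Split these into positive and negative parts, and let $\delta_{LB}$ be the unit mass at $LB$. Define distributions on Hamming weights by
$$\mathcal D\propto\delta_{LB}+\pi^-+\sigma^+,\qquad\mathcal E\propto\pi^++\delta_{LB}+\sigma^-.$$
Given its weight, the instance is uniform.

Interpolating the constant 1 shows that the two normalizing factors are equal, and they are at most $2R$. So both distributions put mass at least $\frac1{2R}>2\epsilon$ on weight $LB$. No hypothesis can have error at most $\epsilon$ against both $(f,\mathcal D)$ and $(g,\mathcal E)$.

Up to the common normalization, the positive examples of these two pairs have weight measures $\delta_{LB}+\pi^-$ and $\pi^+$. The negative examples have weight measures $\sigma^+$ and $\delta_{LB}+\sigma^-$. For each label, the two measures agree on all polynomials of degree at most $j$.

By Fact 2, the noisy version of a uniform instance of weight $w$ has coefficient $\theta^i\binom wi/\binom ni$ on each $e_T$ with $|T|=i$. This is a polynomial of degree $i$ in $w$, so the terms with $i\le j$ cancel.

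All weights that occur are at most $w_*=(L+2)B$, and $w_*^2/(\nu n)\le n^{-\kappa/2}$ for large $n$. For each label, the squared $L_2(\mathcal B_\nu)$ distance between the two noisy densities is therefore at most
$$\sum_{i>j}\theta^{2i}\binom{w_*}i^2\Big/\binom ni\le\sum_{i>j}\Big(\frac{w_*^2}{\nu n}\Big)^i\le n^{-\kappa j/2}.$$

Thus one noisy example distinguishes the two pairs with advantage at most $n^{-\kappa j/4}$. A successful learner distinguishes them with advantage $\frac13$, so it needs at least $\frac13n^{\kappa j/4}$ examples. ■

## 7 Conclusions

Under classification noise, boosting makes progress from error near $\frac12$ and stops at the noise rate [12]. Attribute noise behaves differently. At rates $O(\log n/n)$, every noise-tolerant weak learner can be efficiently boosted to arbitrary accuracy. At constant rates, no efficient black-box booster makes any constant progress. For classes of bounded size at constant rates, the sample cost of reaching a small error $\epsilon\ge1/n$ is $n^{\Theta(\log(1/\epsilon))}$ in the worst case if the starting error is below $\frac14$, and can be exponential if it is above.

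We do not know whether $|C|$ can be removed from the exponent in Theorem 9. Removing it would make $\frac14$ the threshold for all classes. We also do not know whether Theorem 5 extends down to $\nu=\omega(\log n/n)$ for every starting error.

## A Polynomial upper bounds for a half-line

Section 4 uses the following classical fact about one-sided approximation. We include a proof for completeness.

**Fact 13** *For every real $t$ and every $\zeta>0$ there is a polynomial $q$ with rational coefficients such that $q\ge\mathbf 1_{[t,\infty)}$ on $\mathbf R$ and $E[q(Z)]<\Pr[Z\ge t]+\zeta$, where $Z$ is a standard Gaussian.*

**Proof:** Choose $L>|t|$ with $1/L^2<\zeta/8$. Take a continuous function of period $4L$, with values in $[0,1]$, that equals 1 on $[t,L]$. Within $[-2L,2L]$, let it vanish outside a small neighborhood of that interval.

Approximate this function uniformly by a trigonometric polynomial and add a small constant. Since $\Pr[|Z|>L]<\zeta/8$, we obtain a trigonometric polynomial $\phi\ge0$ with $\phi\ge1$ on $[t,L]$ and $E[\phi(Z)]<\Pr[Z\ge t]+\zeta/2$. The function $\phi(z)+z^2/L^2$ is at least $\mathbf 1_{[t,\infty)}(z)$ everywhere.

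There is a constant $B$ with $|\phi^{(d)}|\le B^d$ for all $d\ge1$. For even $d$, let $T$ be the Taylor polynomial of $\phi$ at 0 of degree $d-1$, and put
$$q(z)=T(z)+\frac{(Bz)^d}{d!}+\frac{z^2}{L^2}.$$
Taylor's theorem gives $0\le q(z)-\phi(z)-z^2/L^2\le2(Bz)^d/d!$. The Gaussian expectation of the right side is $2(B^2/2)^{d/2}/(d/2)!$, which is below $\zeta/8$ for large $d$.

Finally, add a small positive multiple of $1+z^d$ to $q$ and round its coefficients to sufficiently close rationals. ■
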